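# Exact rank recovery at the noise level in adaptive Huber trace regression via complex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trace regression with a $d_1\times d_2$ parameter of rank at most $r$. The covariates are sub-Gaussian with an unknown, well-conditioned second-moment matrix. The errors may be heteroscedastic and need only a square-integrable conditional moment of order $1+\delta$, $0<\delta\le1$. Put $d=d_1+d_2$ and $\lambda=(d/n)^{\delta/(1+\delta)}$. For $rd\lesssim n\le e^d$, we construct a randomized polynomial-time estimator that recovers the rank exactly and has operator norm error $O(\lambda)$, provided that every nonzero singular value exceeds a sufficiently large constant multiple of $\lambda$. The failure probability is $O(e^{-d})$. The known Frobenius bounds give rank recovery only at signal strength $\sqrt r\,\lambda$. The error rate is minimax optimal, and so is the signal condition when $d_1\asymp d_2$ and $r\le\min(d_1,d_2)/2$. The method uses complex random weights, which cancel the nonlinear bias of a holomorphic rank truncation.

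*MSC:* 62J05, 62H12

*Keywords:* Huber trace regression; Rank selection; Operator norm; Bias reduction

## 1. Introduction

Regression errors in financial and environmental studies are often skewed and may have no variance. The loss of Huber [8] limits the influence of such errors. Sun, Zhou and Fan [15] showed that, when its robustification parameter grows with the sample size, it estimates the conditional mean with exponential confidence under a moment of order $1+\delta$. Matching upper and lower bounds for unstructured linear regression in this regime are given in [16].

For matrix covariates, the corresponding model is the trace regression

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\qquad X_i,\Theta^*\in\mathbb R^{d_1\times d_2},\tag{1}$$

where $\Theta^*$ has rank at most $r$. Write $d=d_1+d_2$ and $\lambda=(d/n)^{\delta/(1+\delta)}$ for $0<\delta\le1$. We call $\lambda$ the noise level, since it bounds the order of the Huber score in operator norm. Tan, Peng, Lian and Liu [17] combined the adaptive Huber loss with a nonconvex penalty on the singular values, and obtained the Frobenius rate $\sqrt r\lambda$. The nuclear norm penalty has the same rate [10]. For minimax Frobenius rates under finite variance, see [4,13].

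A nonconvex penalty is used to remove shrinkage bias and to identify the rank, and the simulations in [17] report the rank error together with the estimation error. A Frobenius bound, however, identifies the rank only when the smallest nonzero singular value is of order $\sqrt r\lambda$ or larger. In sparse vector regression the analogous loss is avoidable. There, multi-stage nonconvex methods select the correct variables as soon as the coefficients exceed a constant multiple of the noise level, under sparse eigenvalue conditions alone [6,21].

For matrices, the available results of this strength use additional structure. They concern multivariate response regression [2], denoising [20], a known design distribution [12], or a nearly isometric design [5]. For a general covariance, rank consistency of the nuclear norm estimator needs a condition of irrepresentable type [1], and the signal condition for nonconvex penalties in [7] contains the factor $\sqrt r$. The debiasing method of [3] leaves a remainder of order $rd/n$, which is below $\sqrt{d/n}$ only if $n\gtrsim r^2d$.

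The difficulty is that the set of low-rank matrices is curved. Fitting on it creates a bias that is quadratic in the noise. Although this bias is small in each singular direction, a general covariance can collect the contributions of all $r$ directions into one, which then looks like an extra singular value.

This paper overcomes the difficulty for sub-Gaussian designs with an unknown, well-conditioned second-moment matrix, when $rd\lesssim n\le e^d$. The contributions are as follows.

1. We give a randomized polynomial-time estimator that recovers the rank exactly and has operator norm error $O(\lambda)$ once the nonzero singular values exceed a constant multiple of $\lambda$. To our knowledge this is new even for Gaussian covariates and Gaussian errors.
2. Without a signal condition, its operator norm error is $O(\lambda+w)$, where $w$ is the Euclidean norm of the singular values below that threshold.
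3. We show that the rate $\lambda$ is optimal, and that the signal condition is optimal when $d_1\asymp d_2$ and $r\le\min(d_1,d_2)/2$.

The construction gives each observation a complex weight with mean one and vanishing higher moments, and uses a rank truncation that is holomorphic near the truth. When observations are added one at a time, as in Lindeberg's replacement method, the solution of the estimating equation then moves as a martingale. Related devices are the imaginary Gaussian noise that Stefanski [14] used to debias analytic functions of a normal mean, and the random roots of unity that cancel unwanted terms in subgraph counting [9]. Contour integrals were used in [11] to separate the bias and the fluctuation of singular vectors.

Section 2 defines the estimator and states the results. Section 3 summarizes the computation, and Section 4 concludes. The proofs are in Appendix A.

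## 2. Methodology and main results

### 2.1. Notations

Matrices may be complex. The transpose $A^\top$ involves no conjugation, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. Besides the operator, nuclear and Frobenius norms $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_F$, we use the norm

$$\|A\|_{(k)}=\Big(\sum_{j\le k}\sigma_j(A)^2\Big)^{1/2}=\max\{|\langle V,A\rangle|:\operatorname{rank}V\le k,\ \|V\|_F\le1\}.$$

The map $\mathcal H_\theta$ sets to zero all singular values that are at most $\theta$. The map $\operatorname{clip}_\theta$ replaces each singular value $\sigma$ by $\min(\sigma,\theta)$. We need two dilations,

$$A^\sharp=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad A^\flat=\begin{pmatrix}0&A\\\bar A^\top&0\end{pmatrix},$$

and $[\,\cdot\,]_{12}$ denotes the upper right block. Finally, $(X\otimes X)U=\langle X,U\rangle X$ and $\Sigma=\mathbb E(X\otimes X)$.

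### 2.2. Methodology and main results

We observe $2n$ independent copies of $(X,Y)$ from (1), and impose the following conditions.

**(C1)** $\mathbb E[\varepsilon|X]=0$, and $\nu(X)=\mathbb E[|\varepsilon|^{1+\delta}|X]$ satisfies $\mathbb E\nu(X)^2\le1$ for some $\delta\in(0,1]$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[\rho_l,\rho_u]\subset(0,\infty)$.

**(C3)** $\|\langle X,U\rangle\|_{\psi_2}\le K_X\|U\|_F$ for every real $U$.

**(C4)** $\operatorname{rank}\Theta^*\le r$ with $1\le r\le\min(d_1,d_2)$, and $C_0rd\le n\le e^d$.

The first three conditions are those of [17], with the constant $K_\varepsilon$ of Proposition 1 there normalized by rescaling $Y$. A moment of higher order implies (C1) with $\delta=1$.

Constants $C,C_1,C_2$ depend only on $\rho_l,\rho_u,K_X$, and $C$ may change from line to line. Two further constants, $L$ and $C_0$, are chosen after these: first $L$ is taken sufficiently large, and then $C_0$ is taken sufficiently large given $L$. Thus they too depend only on $\rho_l,\rho_u,K_X$. Set

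$$\alpha=(n/d)^{1/(1+\delta)},\qquad \lambda=\alpha^{-\delta}=\alpha d/n,\qquad R=L\lambda,\tag{2}$$

and note that $\alpha^{1-\delta}=\lambda^2n/d$. Also put $\mu=1/\rho_u$, $\gamma=\rho_l/(4\rho_u)$ and $\zeta=c_0\gamma$, where the absolute constant $c_0\le1/2$ is fixed in Lemma 4.

**Pilot estimator.** Let $l_\alpha$ be the Huber loss with $l_\alpha(0)=0$ and derivative $\psi_\alpha(x)=\operatorname{sign}(x)\min(|x|,\alpha)$. From the second half of the sample, compute

$$\tilde\Theta\in\arg\min_{\Theta\in\mathbb R^{d_1\times d_2}}\Big\{\frac1n\sum_{i=n+1}^{2n}l_\alpha(Y_i-\langle X_i,\Theta\rangle)+C_1\lambda\|\Theta\|_*\Big\}.\tag{3}$$

For $i\le n$ and complex $\Theta$, define the affine score

$$g_i(\Theta)=\big\{\psi_\alpha(Y_i-\langle X_i,\tilde\Theta\rangle)-\langle X_i,\Theta-\tilde\Theta\rangle\big\}X_i,\tag{4}$$

and let $\bar g(\Theta)$ be its expectation given the second half. The first bound below is essentially known [10,17]; we include a proof under our conditions.

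**Proposition 1.** *Under (C1)–(C4), for a suitable $C_1$, with probability at least $1-Ce^{-d}$,*

$$\|\tilde\Theta-\Theta^*\|_F\le C\sqrt r\lambda,\qquad \bar g(\Theta)=\Sigma(\Theta^*-\Theta)+b\quad\text{with }\|b\|_F\le C\lambda.\tag{5}$$

**Complex weights.** Independently of the data, draw independent weights $\omega_j=2e^{\mathrm i\phi_j}$, $j\le n$, where $\phi_j$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^q=0$ for all integers $q\ge2$. Hence

$$\mathbb Ef(\omega_j)=f(0)+f'(0)\quad\text{for every $f$ holomorphic on }\{|z|<3\}.\tag{6}$$

**Holomorphic truncation.** Let $\mathcal G$ be the set of matrices $B+E$, where $B$ is real with all nonzero singular values at least $2R$, and $\|E\|_{op}\le\zeta^2R$. On $\mathcal G$ define

$$\mathcal T(A)=A-\Big[\frac1{2\pi\mathrm i}\oint_{|z|=R}z(z-A^\sharp)^{-1}dz\Big]_{12},\qquad\mathcal Q(A)=\mathcal T(A)-\mathcal H_{\zeta R}(A).\tag{7}$$

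For real $A\in\mathcal G$, the map $\mathcal T$ is ordinary singular value truncation. Unlike $\mathcal H_{\zeta R}$, it is holomorphic in the entries of $A$. We extend it to all matrices by

$$\mathcal S(A)=\mathcal H_{\zeta R}(A)+\mathcal Q(\Pi A),\qquad \Pi A=B+\operatorname{clip}_{\zeta^2R}(A-B),\qquad B=\mathcal H_{2R}(\operatorname{Re}A).\tag{8}$$

**The estimator.** Start from $\Theta^{(0)}=\mathcal H_R(\tilde\Theta)$ and iterate

$$A^{(t)}=\Theta^{(t)}+\frac\mu n\sum_{i=1}^n\omega_ig_i(\Theta^{(t)}),\qquad\Theta^{(t+1)}=\mathcal S(A^{(t)}).\tag{9}$$

One run returns $\operatorname{Re}A^{(T)}$, where $T=\lceil\gamma^{-1}\log n\rceil$. Perform $4d$ runs on the same data with independent weights. For each output, find the smallest operator norm ball centered at it that contains more than half of the outputs. Let $\check\Theta$ be an output with the least such radius, and set $\hat\Theta=\mathcal H_{2R}(\check\Theta)$. Neither $r$ nor $\Sigma$ is used.

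For the analysis, let $\Theta^\circ$ retain the singular values of $\Theta^*$ that are at least $4R$, and put

$$w=\|\Theta^*-\Theta^\circ\|_F,\qquad\mathcal B=\{A:\|A-\Theta^\circ\|_{op}\le\zeta^2R/2\},\qquad k=16r\lceil(54/\gamma\zeta)^2\rceil.$$

For $0\le j\le n$, define the affine map

$$\Phi_j(\Theta)=\Theta+\mu\Sigma(\Theta^\circ-\Theta)+\frac\mu n\sum_{i\le j}\omega_i(g_i-\bar g)(\Theta).\tag{10}$$

Its linear part is $\mathcal K_j=I-\mu\Sigma-\frac\mu n\sum_{i\le j}\omega_i(X_i\otimes X_i-\Sigma)$.

**Definition 1.** (Restricted contraction) We say that restricted contraction holds at time $j$ if

$$\|\mathcal K_jU\|_{(k)}\le(1-3\gamma)\|U\|_F\quad\text{for all complex $U$ of rank at most }k.\tag{11}$$

Write $\bar\omega=n^{-1}\sum_{i\le n}\omega_i$ for the average weight.

**Theorem 1** (Deterministic bound)**.** *Assume (C2), (C4), (5), restricted contraction at time $n$, and $|\bar\omega-1|\le4\sqrt{d/n}$. If $A_n\in\mathcal B$ satisfies $A_n=\Phi_n(\mathcal T(A_n))$, then*

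$$\|A^{(T)}-A_n\|_{op}\le C(\lambda+w).$$

The next two propositions verify these hypotheses. The second is the main step, and it is where the vanishing moments of the weights are used.

**Proposition 2.** *Under (C2)–(C4), with probability at least $1-Ce^{-d}$, restricted contraction holds at all times $0\le j\le n$.*

**Proposition 3.** *Under (C1)–(C4), there is an event determined by the data, of probability at least $1-Ce^{-d}$, on which the following is true. With conditional probability at least $0.9$ over the weights, the hypotheses of Theorem 1 hold for some $A_n$ with $\|A_n-\Theta^\circ\|_{op}\le C\lambda$.*

We can now state the main result.

**Theorem 2.** *Assume (C1)–(C4). With probability at least $1-Ce^{-d}$,*

$$\|\hat\Theta-\Theta^*\|_{op}\le(2L+C)\lambda+C\Big(\sum_{j:\ \sigma_j(\Theta^*)<4L\lambda}\sigma_j(\Theta^*)^2\Big)^{1/2}.\tag{12}$$

*If every nonzero singular value of $\Theta^*$ is at least $4L\lambda$, then on the same event*

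$$\operatorname{rank}\hat\Theta=\operatorname{rank}\Theta^*\qquad\text{and}\qquad\|\hat\Theta-\Theta^*\|_{op}\le C\Big(\frac{d_1+d_2}{n}\Big)^{\delta/(1+\delta)}.\tag{13}$$

**Remark 1.** If $s$ nonzero singular values lie below $4L\lambda$, then (12) is of order $\lambda\sqrt{1+s}$, however many strong singular values there are. Under the signal condition, (13) implies the Frobenius rate $\sqrt r\lambda$ of [17]. It also shows that every singular value is estimated within $C\lambda$. No bound on $\|\Theta^*\|_{op}$ is needed.

The following lower bounds hold even when the design distribution is known. They are stated for $n$ observations; doubling the sample changes only the constants.

**Theorem 3.** *Let $X$ have independent standard normal entries, and let $n\ge d\ge64$.*

*(i) Suppose $1\le r\le\min(d_1,d_2)/2$. For every rank estimator there is a model satisfying (C1), of rank $r-1$ or $r$ and with all nonzero singular values at least $\frac1{23}(\sqrt{d_1d_2}/n)^{\delta/(1+\delta)}$, under which the estimator errs with probability at least $0.4$.*

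*(ii) Let $1\le r\le\min(d_1,d_2)$ and $s>0$. For every estimator of $\Theta^*$ there is a model satisfying (C1), of rank $r$ and with $\sigma_r(\Theta^*)\ge s$, under which the operator norm error is at least $\lambda/128$ with probability at least $1/2$.*

## 3. Computational algorithm

**Algorithm 1.** Complex-weighted Huber trace regression.

1. Compute $\tilde\Theta$ from (3), and store the clipped residuals in (4).
2. Repeat $4d$ times: draw new weights, run (9) from $\mathcal H_R(\tilde\Theta)$, and store $\operatorname{Re}A^{(T)}$.
3. Select $\check\Theta$ using the pairwise operator norm distances of the stored matrices.
4. Return $\hat\Theta=\mathcal H_{2R}(\check\Theta)$ and its rank.

The integral in (7) equals $A^\sharp P$, where $P$ is the spectral projection of $A^\sharp$ for the eigenvalues in $|z|<R$. It can be obtained from a Schur decomposition. We count singular value and Schur decompositions as $O(d^3)$ arithmetic operations, as is customary. The algorithm then solves one convex program and performs $O(d\log n)$ iterations, each costing $O(nd_1d_2+d^3)$.

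## 4. Concluding remarks

Under (C1)–(C4), an unknown design covariance costs only constant factors in operator norm estimation, once the singular values are separated from the noise level. The same is true of the signal strength needed for rank selection when $d_1\asymp d_2$ and $r\le\min(d_1,d_2)/2$.

Several questions remain. The tuning uses $\delta$ and the bounds in (C1)–(C3), and a data-driven version would be useful. Our constants are conservative, and we have not studied numerical performance. For very rectangular matrices, a gap remains between the signal strengths in Theorems 2 and 3(i). The results concern Algorithm 1, and make no assertion about the penalized estimator of [17].

## Appendix A. Proofs of the main results

We use standard facts on nets, sub-Gaussian variables and empirical processes from [19]. In particular, there is a set $\mathcal N$ of at most $9^d$ pairs of real unit vectors such that $\|A\|_{op}\le4\max_{(u,v)\in\mathcal N}|u^\top Av|$ for every complex $A$. Write $e_j=\min(|\varepsilon_j|,\alpha)$ and $h=\sqrt rR$, and note that $w\le4h$.

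**Lemma 1.** *(i) For fixed complex $U$ with $\|U\|_F\le C$ and every integer $q\ge2$,*

$$\mathbb E\big[e_j^q(1+|\langle X_j,U\rangle|)^q\big]\le q!\,C^q\alpha^{q-1-\delta}.$$

*(ii) Let $M_1,\dots,M_n$ be complex matrix martingale differences for a filtration $(\mathscr F_j)$. Suppose that, for all real unit $u,v$ and integers $q\ge2$,*

$$\mathbb E[|u^\top M_jv|^q\,|\,\mathscr F_{j-1}]\le q!\,(C/n)^q\alpha^{q-1-\delta}.\tag{14}$$

*Then $\max_j\|\sum_{i\le j}M_i\|_{op}\le C\lambda$ with probability at least $1-4e^{-d}$.*

**Proof.** We have $\mathbb E[e_j^q|X_j]\le\alpha^{q-1-\delta}\nu(X_j)$. Part (i) follows from the Cauchy–Schwarz inequality, (C1) and (C3).

For (ii), recall the martingale Bernstein inequality. If real martingale differences have conditional absolute moments at most $q!\,v_0b_0^{q-2}/2$ for all $q\ge2$, then all $n$ partial sums are at most $\sqrt{2nv_0x}+b_0x$ in absolute value, with probability at least $1-2e^{-x}$. Apply this to the real and imaginary parts of $u^\top M_jv$, with $v_0=C\alpha^{1-\delta}/n^2$, $b_0=C\alpha/n$ and $x=5d$. By (2), the bound is $C\lambda$. A union bound over $\mathcal N$ finishes the proof. □

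**Lemma 2.** *Let $0<\vartheta<1$. Suppose that $A'$ has no singular value in $(\vartheta\theta,\theta/\vartheta)$, and that $m\ge\operatorname{rank}\mathcal H_\theta(A)+\operatorname{rank}\mathcal H_\theta(A')$. Then*

$$\|\mathcal H_\theta(A)-\mathcal H_\theta(A')\|_F\le(1-\vartheta)^{-1}\|A-A'\|_{(m)}.$$

**Proof.** Let $f(x)=x\mathbf 1\{|x|>\theta\}$, so that $f(A^\flat)=\mathcal H_\theta(A)^\flat$, and put $D=A-A'$. Take eigenpairs $(x,p)$ of $A^\flat$ and $(x',p')$ of $A'^\flat$ from orthonormal eigenbases. Then

$$\bar p^\top\{f(A^\flat)-f(A'^\flat)\}p'=\{f(x)-f(x')\}\,\bar p^\top p',\qquad\bar p^\top D^\flat p'=(x-x')\,\bar p^\top p'.$$

The gap assumption gives $|f(x)-f(x')|\le|x-x'|/(1-\vartheta)$, and the left side vanishes when $|x|,|x'|\le\theta$. Let $P,P'$ be the spectral projections of $A^\flat,A'^\flat$ for $[-\theta,\theta]$. Summing over the two bases yields

$$\sqrt2\,\|\mathcal H_\theta(A)-\mathcal H_\theta(A')\|_F\le(1-\vartheta)^{-1}\|D^\flat-PD^\flat P'\|_F.$$

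The map $M\mapsto M-PMP'$ is an orthogonal projection onto a space of matrices of rank at most $2m$. Hence the last norm is at most $\|D^\flat\|_{(2m)}=\sqrt2\|D\|_{(m)}$. □

**Lemma 3.** *Let $A=B+E$ and $A'=B'+E'$ belong to $\mathcal G$, and put $D=A'-A$. There is an absolute constant $C_*$ such that, for every $m\ge1$:*

*(i) $\mathcal T$ is holomorphic near $\mathcal G$ and $\mathcal T(B)=B$. Both $\mathcal T(A)$ and $\mathcal H_{\zeta R}(A)$ have rank at most $\operatorname{rank}B$.*

*(ii) $\|\mathcal Q(A')-\mathcal Q(A)\|_{(m)}\le C_*\zeta^2\|D\|_{(m)}$.*

*(iii) $\|\mathcal T(A')-\mathcal T(A)-\dot{\mathcal T}_AD\|_{(m)}\le C_*\|D\|_{op}\|D\|_{(m)}/R$, where $\dot{\mathcal T}_A$ is the derivative at $A$.*

**Proof.** On $|z|=R$, the resolvent $G_B=(z-B^\sharp)^{-1}$ has norm at most $1/R$. Since $\zeta\le1/8$, a Neumann series shows that $G=(z-A^\sharp)^{-1}$ and $\tilde G=(z-A^\flat)^{-1}$ have norm at most $2/R$, and differ from $G_B$ by at most $2\zeta^2/R$. The same holds for the primed matrices.

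(i) These bounds give holomorphy. Also $\oint zG_B\,dz=0$, so $\mathcal T(B)=B$. Let $P$ be the spectral projection of $A^\sharp$ for the disc $|z|<R$. Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $A^\sharp$, and the disc is symmetric. Hence $P=\operatorname{diag}(P_1,P_2)$ and $\mathcal T(A)=A(I-P_2)$. The idempotent $I-P_2$ varies continuously along $B+tE$, $0\le t\le1$, so its rank stays equal to $\operatorname{rank}B$. The claim for $\mathcal H_{\zeta R}$ follows from Weyl's inequality.

(ii) The matrix $A$ has no singular value in $(\zeta^2R,R]$. Thus $\mathcal H_{\zeta R}(A)$ is given by the formula for $\mathcal T(A)$ with $\tilde G$ in place of $G$. By the resolvent identity,

$$\mathcal Q(A')-\mathcal Q(A)=\Big[\frac1{2\pi\mathrm i}\oint z\big(\tilde GD^\flat\tilde G'-GD^\sharp G'\big)dz\Big]_{12}.$$

Replacing $G,\tilde G$ by $G_B$ and $G',\tilde G'$ by $G_{B'}$ changes this by at most $C_*\zeta^2\|D\|_{(m)}$. It remains to show that the resulting expression is zero.

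For eigenvalues $x$ of $B^\sharp$ and $x'$ of $B'^\sharp$, the integral $\frac1{2\pi\mathrm i}\oint\frac{z\,dz}{(z-x)(z-x')}$ equals $1$ if $x=x'=0$, and equals $0$ otherwise. The expression is therefore $[P_0(D^\flat-D^\sharp)P_0']_{12}$, where $P_0,P_0'$ project onto the kernels of $B^\sharp,B'^\sharp$. These projections are block diagonal and $[D^\flat-D^\sharp]_{12}=0$, so it vanishes.

(iii) Insert $G'-G-GD^\sharp G=GD^\sharp GD^\sharp G'$ into (7), and use the resolvent bounds. □

**Lemma 4.** *For a sufficiently small absolute $c_0$, the following holds. Let $m\ge16r$ be a multiple of $16$, let $A'\in\mathcal B$, and suppose $\|A-A'\|_{(m)}\le\zeta R\sqrt m/8$. Then $\mathcal S(A')=\mathcal T(A')$, $\operatorname{rank}\mathcal S(A)\le3m/8$, and*

$$\|\mathcal S(A)-\mathcal T(A')\|_F\le(1+\gamma)\|A-A'\|_{(m)}.\tag{15}$$

*In particular, for all $A,A'\in\mathcal B$,*

$$\|\mathcal T(A)-\mathcal T(A')\|_F\le(1+\gamma)\|A-A'\|_{(k)},\qquad\|\mathcal T(A)-\Theta^\circ\|_F\le h.\tag{16}$$

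**Proof.** Put $D=A-A'$, $B=\mathcal H_{2R}(\operatorname{Re}A)$ and $B'=\mathcal H_{2R}(\operatorname{Re}A')$. The singular values of $A'$ and of $\operatorname{Re}A'$ lie in $[0,\zeta^2R/2]\cup[3R,\infty)$, with at most $r$ in the second interval. Also $\|\operatorname{Im}A'\|_{op}\le\zeta^2R/2$. Hence $\|A'-B'\|_{op}\le\zeta^2R$, so $\Pi A'=A'$ and $\mathcal S(A')=\mathcal T(A')$.

Since $\|\operatorname{Re}D\|_{(m)}\le\|D\|_{(m)}$, both $\sigma_{m/16+1}(D)$ and $\sigma_{m/16+1}(\operatorname{Re}D)$ are at most $\zeta R/2$. By Weyl's inequality, $\mathcal H_{\zeta R}(A)$ and $B$ have rank at most $r+m/16\le m/8$. Lemma 3(i) now gives the rank bound for $\mathcal S(A)$, and shows that $\mathcal Q(\Pi A)-\mathcal Q(A')$ has rank at most $m$.

Lemma 2, applied with $\vartheta=\zeta$ and with $\vartheta=2/3$, gives

$$\|\mathcal H_{\zeta R}(A)-\mathcal H_{\zeta R}(A')\|_F\le\frac{\|D\|_{(m)}}{1-\zeta},\qquad\|B-B'\|_F\le3\|D\|_{(m)}.$$

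The singular values of $A-\Pi A$ are

$$\big(\sigma_j(A-B)-\zeta^2R\big)_+\le\sigma_j\big((A-B)-(A'-B')\big).$$

Thus $\|A-\Pi A\|_{(m)}\le4\|D\|_{(m)}$ and $\|\Pi A-A'\|_{(m)}\le5\|D\|_{(m)}$. By Lemma 3(ii), the left side of (15) is at most $\{(1-\zeta)^{-1}+5C_*\zeta^2\}\|D\|_{(m)}$. This proves (15) for small $c_0$.

For $A,A'\in\mathcal B$ the hypothesis is automatic, because $\|D\|_{(m)}\le\sqrt m\,\zeta^2R$. Taking $m=k$ gives the first part of (16). Taking $m=16r$ and $A'=\Theta^\circ$ gives the second. □

**Proof of Proposition 1.** All sums in this proof run over the second half of the sample. Let $W=n^{-1}\sum\psi_\alpha(\varepsilon_i)X_i$. Since $|\mathbb E[\psi_\alpha(\varepsilon)|X]|\le\alpha^{-\delta}\nu(X)$, we have $\|\mathbb EW\|_{op}\le C\lambda$. By Lemma 1, we can choose $C_1$ so that $\|W\|_{op}\le C_1\lambda/2$ with probability at least $1-4e^{-d}$.

The Paley–Zygmund inequality gives $\kappa>0$, depending only on $\rho_l$ and $K_X$, such that $\mathbb E\min(|\langle X,U\rangle|,1)\ge4\kappa$ for real $U$ with $\|U\|_F=1$. Let $\chi_i=\mathbf 1\{|\varepsilon_i|\le\alpha/2\}$. For large $C_0$ we have $\mathbb P(\chi_i=0)\le2/\alpha\le\kappa$. A Rademacher average of the $X_i$ has expected operator norm at most $C\sqrt{d/n}$. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-e^{-d}$,

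$$\inf_{\|U\|_F=1,\ \|U\|_*\le6\sqrt r}\ \frac1n\sum\chi_i\min(|\langle X_i,U\rangle|,1)\ge3\kappa-C\sqrt{rd/n}\ge\kappa.\tag{17}$$

Let $U$ lie on the segment from $0$ to $\tilde\Theta-\Theta^*$. Let $\mathcal D(U)\ge0$ be the first-order Taylor remainder of the empirical Huber loss at $\Theta^*$, in the direction $U$. By convexity, the objective in (3) is no larger at $\Theta^*+U$ than at $\Theta^*$. Decomposability of the nuclear norm gives $\|\Theta^*\|_*-\|\Theta^*+U\|_*\le2\sqrt{2r}\|U\|_F-\|U\|_*$. Hence

$$\mathcal D(U)+\tfrac12C_1\lambda\|U\|_*\le3C_1\lambda\sqrt r\|U\|_F.$$

In particular, $\|U\|_*\le6\sqrt r\|U\|_F$. If $\|U\|_F\le\alpha/2$, then (17) and Jensen's inequality yield

$$\mathcal D(U)\ge\frac1{2n}\sum\chi_i\min(|\langle X_i,U\rangle|,\alpha/2)^2\ge\frac{\kappa^2}2\|U\|_F^2,$$

so $\|U\|_F\le6C_1\kappa^{-2}\sqrt r\lambda$. This is less than $\alpha/2$ for large $C_0$, because $\lambda/\alpha=d/n$. The segment therefore never reaches norm $\alpha/2$, and the first bound in (5) follows.

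Put $t=\langle X,\Theta^*-\tilde\Theta\rangle$. Then $b=\mathbb E[\{\psi_\alpha(\varepsilon+t)-\varepsilon-t\}X]$, with $\tilde\Theta$ held fixed, and

$$|\psi_\alpha(\varepsilon+t)-\varepsilon-t|\le2\alpha^{-\delta}|\varepsilon|^{1+\delta}+2t^2/\alpha.$$

Testing against matrices of unit Frobenius norm gives $\|b\|_F\le C(\lambda+r\lambda^2/\alpha)\le C\lambda$. □

From now on, $L$ is large enough that (5) implies $\|\tilde\Theta-\Theta^*\|_F\le h$.

**Proof of Proposition 2.** The real and imaginary parts of a complex matrix of rank $k$ have rank at most $2k$. It therefore suffices to bound

$$\frac1n\sum_{i\le j}\omega_i\{\langle X_i,U\rangle\langle X_i,V\rangle-\langle V,\Sigma U\rangle\}$$

over real $U,V$ of rank at most $2k$ and unit Frobenius norm. This set has a $1/8$-net of size at most $72^{2k(d+1)}$ [4, Lemma 3.1]. The difference between a point and its approximation splits into two orthogonal matrices of rank at most $2k$. Hence the supremum is at most twice the maximum over pairs in the net.

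The summands are independent, centered and sub-exponential with norm at most $C$. Bernstein's inequality and a union bound over the net and over $j\le n\le e^d$ bound the supremum by $C(\sqrt{kd/n}+kd/n)$, with probability at least $1-Ce^{-d}$. Since $I-\mu\Sigma$ has norm at most $1-4\gamma$ on the Frobenius space, (11) follows for large $C_0$. □

**Proof of Theorem 1.** Put $\Theta_n=\mathcal T(A_n)$ and $x_t=\|\Theta^{(t)}-\Theta_n\|_F$. Since $\|\tilde\Theta-\Theta^*\|_F\le h$, we have $\operatorname{rank}\Theta^{(0)}\le2r$ and $\|\tilde\Theta-\Theta^{(0)}\|_F^2\le rR^2+h^2=2h^2$. Together with $w\le4h$ and (16), this gives $x_0\le8h$.

By (5), (9) and (10),

$$A^{(t)}-A_n=\mathcal K_n(\Theta^{(t)}-\Theta_n)+\mu\big\{(\bar\omega-1)\Sigma(\Theta^\circ-\Theta^{(t)})+\bar\omega\Sigma(\Theta^*-\Theta^\circ)+\bar\omega b\big\}.$$

For large $C_0$, we have $|\bar\omega-1|(x_t+h)\le\gamma x_t+\lambda$. If $\operatorname{rank}\Theta^{(t)}\le3k/8$, then (11) gives

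$$\|A^{(t)}-A_n\|_{(k)}\le(1-2\gamma)x_t+y,\qquad y:=2w+C_2\lambda\le9h,\tag{18}$$

where the last inequality holds for large $L$.

If also $x_t\le18h/\gamma$, then (18) is at most $27h/\gamma\le\zeta R\sqrt k/8$, by the choice of $k$. Lemma 4 then yields

$$\operatorname{rank}\Theta^{(t+1)}\le3k/8,\qquad x_{t+1}\le(1-\gamma)x_t+2y\le18h/\gamma.$$

By induction these bounds hold for all $t$. Hence $x_T\le8h/n+2y/\gamma\le C(\lambda+w)$, and (18) at $t=T$ completes the proof. □

**Proof of Proposition 3.** Condition on the second half of the sample, and assume (5). For $C_0\ge L^2$ we have $h^2\le\alpha^{1-\delta}\le\alpha^2$, and so

$$h^q\le\alpha^{q-1-\delta}\qquad(q\ge2).\tag{19}$$

Let $\mathscr F_j$ be generated by $(X_i,Y_i,\omega_i)_{i\le j}$. We construct an adapted path of solutions $A_j=\Phi_j(\mathcal T(A_j))$, starting from $A_0=\Theta^\circ$. Call the path *alive* at time $j$ if $A_j$ has been constructed, $\|A_j-\Theta^\circ\|_{op}\le\zeta^2R/4$, and (11) holds at time $j$. It is alive at time $0$. The construction stops once it is not alive.

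*Step 1: adding one observation.* Suppose the path is alive at time $j-1$. Put

$$\Theta_{j-1}=\mathcal T(A_{j-1}),\qquad J=I-\mathcal K_{j-1}\dot{\mathcal T}_{A_{j-1}}.$$

The values of $\dot{\mathcal T}_{A_{j-1}}$ have rank at most $2r$, being limits of difference quotients of that rank. By (11) and (16), $\mathcal K_{j-1}\dot{\mathcal T}_{A_{j-1}}$ has norm at most $1-\gamma$ with respect to $\|\cdot\|_{(k)}$. Hence

$$\|J^{-1}U\|_{(k)}\le\gamma^{-1}\|U\|_{(k)}\quad\text{for all }U.\tag{20}$$

In particular, for unit $u,v$ we can write $u^\top(J^{-1}X_j)v=\langle X_j,U_{uv}\rangle$, where $U_{uv}$ is $\mathscr F_{j-1}$-measurable and $\|U_{uv}\|_F\le1/\gamma$.

Define

$$\tau_j=h+|\langle X_j,\Theta^*-\tilde\Theta\rangle|+|\langle X_j,\Theta_{j-1}-\tilde\Theta\rangle|,\qquad\beta_j=e_j+\tau_j.$$

Since $\|\Theta_{j-1}-\tilde\Theta\|_F\le6h$, the variable $\tau_j$ has conditional sub-Gaussian norm at most $Ch$. The centered score has the form

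$$\xi_j:=(g_j-\bar g)(\Theta_{j-1})=y_jX_j-\bar g(\Theta_{j-1}),\qquad|y_j|\le\beta_j,\qquad\|\bar g(\Theta_{j-1})\|_F\le Ch.\tag{21}$$

Call observation $j$ *regular* if

$$\|X_j\|_{op}\le C\sqrt d,\qquad\|J^{-1}X_j\|_{op}\le C\sqrt d,\qquad\tau_j\le C\sqrt d\,h.$$

Regularity does not involve $\omega_j$. By (C3) and a union bound over $\mathcal N$, it fails with conditional probability at most $e^{-2d}$, for a suitable $C$. If it fails, we stop the construction.

For a regular observation and $|z|\le3$, consider

$$\Psi_z(A)=\Phi_{j-1}(\mathcal T(A))+\frac{\mu z}n(g_j-\bar g)(\mathcal T(A)).$$

If $\operatorname{rank}U\le k$, then

$$\frac{3\mu}n\|(X_j\otimes X_j-\Sigma)U\|_{(k)}\le\frac{Ckd}n\|U\|_F\le\gamma\|U\|_F.$$

With (11) and (16), this shows that $\Psi_z$ is $(1-\gamma)$-Lipschitz on $\mathcal B$ in $\|\cdot\|_{(k)}$. Moreover, by (21), regularity and (2),

$$\|\Psi_z(A_{j-1})-A_{j-1}\|_{(k)}\le\frac{C\beta_j\sqrt{rd}}n\le C\Big(\lambda+\frac{rd}nR\Big)\le C\Big(\frac1L+\frac1{C_0}\Big)R.$$

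For large $L$ and $C_0$, the map $\Psi_z$ therefore sends the ball $\{A:\|A-A_{j-1}\|_{(k)}\le\zeta^2R/4\}\subset\mathcal B$ into itself. Let $A(z)$ be its fixed point there. It is the uniform limit of the iterates started at $A_{j-1}$, each of which is holomorphic in $z$. Thus $D=D(z)=A(z)-A_{j-1}$ is holomorphic on $|z|<3$, vanishes at $0$, and satisfies

$$\|D\|_{(k)}\le C\beta_j\sqrt{rd}/n\le C(1/L+1/C_0)R.\tag{22}$$

Set $A_j=A(\omega_j)$. It solves the equation at time $j$, because $\Psi_{\omega_j}=\Phi_j\circ\mathcal T$.

*Step 2: decomposing the increment.* Put $V=\mathcal T(A(z))-\Theta_{j-1}$ and $N=V-\dot{\mathcal T}_{A_{j-1}}D$. Their ranks are at most $2r$ and $4r$. Subtracting the two fixed point equations gives $D=D_1+D_2+D_3$, where

$$D_1=\frac{\mu z}nJ^{-1}\xi_j,\qquad D_2=-\frac{\mu z}nJ^{-1}\big(\langle X_j,V\rangle X_j-\Sigma V\big),\qquad D_3=J^{-1}\mathcal K_{j-1}N.$$

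By (16) and (22), $\|V\|_F\le C\beta_j\sqrt{rd}/n$. Hence $\|\Sigma V\|_F\le C\beta_j$ and $|\langle X_j,V\rangle|\le\sqrt{2r}\|X_j\|_{op}\|V\|_F\le C\beta_j$. With (20) and (21), we obtain

$$|u^\top D_iv|\le\frac Cn\beta_j\big(1+|\langle X_j,U_{uv}\rangle|\big),\qquad i=1,2.\tag{23}$$

For $i=1$, neither the definition nor the bound needs regularity. For a regular observation, (23) gives $\|D_1\|_{op}+\|D_2\|_{op}\le C\beta_j\sqrt d/n$.

By (11), (20), Lemma 3(iii) and (22), for large $L$ and $C_0$,

$$\|D_3\|_{(k)}\le C\|D\|_{op}\|D\|_{(k)}/R\le\tfrac12\|D\|_{op}.$$

It follows that $\|D\|_{op}\le C\beta_j\sqrt d/n$. Substituting this back gives

$$\|D_3\|_{(k)}\le\frac{C\beta_j^2\sqrt r\,d}{n^2R}.\tag{24}$$

Both $D_2$ and $D_3$ are holomorphic in $z$ and are $O(|z|^2)$ at the origin. By (6), their values at $z=\omega_j$ have mean zero, even conditionally on all the data and on the earlier weights.

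*Step 3: two martingales.* Let $I_j$ indicate that the path is alive at time $j-1$. Let $I_j'$ indicate that, in addition, observation $j$ is regular. Evaluating at $z=\omega_j$, define

$$M_j=I_jD_1+I_j'D_2+I_j'\mathbf 1\{\tau_j>e_j\}D_3,\qquad Z_j=I_j'\mathbf 1\{\tau_j\le e_j\}D_3,$$

where a term is zero whenever its indicator is zero.

Since $\mathbb E[\xi_j|\mathscr F_{j-1}]=0$, Step 2 shows that the $M_j$ are martingale differences. By (23), (24) and the identity $\sqrt r\,d/(n^2R)=(rd/n)/(nh)$,

$$|u^\top M_jv|\le\frac Cn\Big\{(e_j+\tau_j)\big(1+|\langle X_j,U_{uv}\rangle|\big)+\frac{\tau_j^2}h\Big\}.$$

Lemma 1(i) controls the term containing $e_j$. The other terms in braces have conditional sub-exponential norm at most $Ch$. In view of (19), condition (14) holds. Thus, with probability at least $1-4e^{-d}$,

$$\max_j\Big\|\sum_{i\le j}M_i\Big\|_{op}\le C\lambda.\tag{25}$$

Given all the data, the $Z_j$ are martingale differences with respect to the weights. From $\|Z_j\|_F\le\sqrt{d/r}\,\|Z_j\|_{(k)}$ and (24),

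$$\|Z_j\|_F\le Ce_j^2d^{3/2}/(n^2R).$$

The variables $e_j^4/\alpha^4$ are independent, lie in $[0,1]$, and have total mean at most $n\alpha^{-1-\delta}=d$. Chernoff's bound gives $\sum_je_j^4\le3\alpha^4d$ with probability at least $1-e^{-d}$. For such data, Doob's inequality in the Frobenius space yields

$$\mathbb P\Big(\max_j\Big\|\sum_{i\le j}Z_i\Big\|_F>\lambda\ \Big|\ \text{data}\Big)\le\frac{C\alpha^4d^4}{n^4R^2\lambda^2}=\frac C{L^2}\le\frac1{20}.\tag{26}$$

*Step 4: the path survives.* Let $\mathcal E$ be the event that (25) holds, (11) holds at all times, $I_j'=I_j$ for all $j$, and $|\bar\omega-1|\le4\sqrt{d/n}$. By Proposition 2, Hoeffding's inequality and $ne^{-2d}\le e^{-d}$, we have $\mathbb P(\mathcal E^c)\le Ce^{-d}$. By Markov's inequality, $\mathbb P(\mathcal E^c|\text{data})\le1/20$ outside a set of data of probability at most $Ce^{-d}$.

Suppose that $\mathcal E$ occurs and the event in (26) does not. If the path is alive at time $j-1$, then $A_j$ is constructed and

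$$\|A_j-\Theta^\circ\|_{op}=\Big\|\sum_{i\le j}(M_i+Z_i)\Big\|_{op}\le C\lambda.$$

This constant $C$ does not depend on $L$. For large $L$ the bound is at most $\zeta^2R/4$, so the path is alive at time $j$. By induction it is alive at time $n$. Adding the failure probability of Proposition 1 completes the proof. □

**Proof of Theorem 2.** Fix data in the event of Proposition 3. By Theorem 1, each run returns a matrix within $C(\lambda+w)$ of $\Theta^*$ in operator norm, with probability at least $0.9$. The runs are conditionally independent. By Hoeffding's inequality, more than half of the $4d$ runs succeed, with probability at least $1-e^{-d}$.

In that case the ball selected around $\check\Theta$ has radius at most $2C(\lambda+w)$ and contains a successful output. Hence $\|\check\Theta-\Theta^*\|_{op}\le3C(\lambda+w)$. Since $\|\hat\Theta-\check\Theta\|_{op}\le2R$, (12) follows.

Under the signal condition, $w=0$ and $\|\check\Theta-\Theta^*\|_{op}\le C\lambda<R$. By Weyl's inequality, exactly $\operatorname{rank}\Theta^*$ singular values of $\check\Theta$ exceed $2R$, and the others are at most $C\lambda$. This proves (13). □

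**Proof of Theorem 3.** Write $a=\delta/(1+\delta)$. Fix real $\Theta_0$ and $\Delta$ with $\|\Delta\|_F=1$, and numbers $p\in(0,1]$ and $\eta\in[0,1/4]$. Let $B\sim\operatorname{Bernoulli}(p)$ and $\xi\sim N(0,1)$ be independent of each other and of $X$. Set

$$G=\eta\langle X,\Delta\rangle+\sqrt{1-\eta^2}\,\xi,\qquad Y=\langle X,\Theta_0\rangle+\tfrac14p^{-1/(1+\delta)}BG.$$

This is model (1) with $\Theta^*=\Theta_0+\eta p^a\Delta/4$. We have $\nu(X)\le\frac12\mathbb E[|G|^{1+\delta}|X]$, so $\mathbb E\nu(X)^2\le3/4$ and (C1) holds.

Let $\ell_\Delta$ be the likelihood ratio of one observation with respect to the model with $\eta=0$. Given $B=1$, Mehler's formula expresses it as $\sum_j\eta^jH_j(G)H_j(\langle X,\Delta\rangle)$, with orthonormal Hermite polynomials $H_j$. Given $B=0$, it equals one. Therefore

$$\mathbb E_0[\ell_\Delta\ell_{\Delta'}]=1-p+\frac p{1-\eta^2\langle\Delta,\Delta'\rangle}\le\exp\big(2p\eta^2|\langle\Delta,\Delta'\rangle|\big).\tag{27}$$

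(i) Let $\Theta_0$ have the identity in its leading $(r-1)\times(r-1)$ block and zeros elsewhere. Put $m_i=d_i-r+1\ge d_i/2$. Take $\Delta=uv^\top$ in the complementary $m_1\times m_2$ block, with $u,v$ independent, uniformly distributed, normalized sign vectors. Choose $p=\sqrt{m_1m_2}/n$ and $\eta=1/4$. The added singular value is $p^a/16\ge\frac1{23}(\sqrt{d_1d_2}/n)^a$.

For independent copies, $\sqrt{m_1m_2}\,\langle\Delta,\Delta'\rangle=S_1S_2$, where $S_1,S_2$ are independent normalized Rademacher sums. By (27), the mixture over $\Delta$ satisfies

$$1+\chi^2\le\mathbb E\exp\{\eta^2(S_1^2+S_2^2)\}\le(1-2\eta^2)^{-1}=8/7.$$

Its total variation distance from the model of rank $r-1$ is thus below $0.2$. Every test has an error probability of at least $0.4$ under one of the two hypotheses, which proves (i).

(ii) By transposition, assume $d_1\ge d_2$, so that $d_1\ge32$. Let $\Theta_0$ have $(s+1)I_r$ as its leading block and zeros elsewhere. The Varshamov–Gilbert lemma [18] gives at least $2^{d_1/8}$ unit vectors in $\mathbb R^{d_1}$ at pairwise distance at least $1/\sqrt2$. Let $\Delta$ have one of these vectors as its first column and zeros elsewhere. Choose $p=d_1/n$ and $\eta=1/8$.

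All resulting parameters have rank $r$ and $\sigma_r\ge s$. They are separated in operator norm by at least $p^a/(32\sqrt2)\ge\lambda/64$. By the equality in (27), the Kullback–Leibler divergence of each sample law from the one with $\eta=0$ is at most $np\eta^2/(1-\eta^2)=d_1/63$. Fano's inequality bounds the error probability below by

$$1-\frac{d_1/63+\log2}{(d_1/8)\log2}>\frac12.\qquad\square$$
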